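# Sharp Covariance Inflation for Gaussian Sum Approximations of High-Dimensional Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic particle flow reports a posterior as an equally weighted sum of Gaussians, whose covariances come from inverse Hessians of the negative log-density at the particles. We ask how much these covariances must be inflated before they stop understating the spread of the posterior. We consider log-concave posteriors whose potential has a continuous, positive definite Hessian, and particles distributed exactly according to the posterior. We prove that the centred posterior is dominated, for every convex loss, by the mixture of centred Gaussians whose covariance is $\pi^2/8$ times the inverse Hessian at a random particle. The factor $\pi^2/8\approx1.234$ is optimal in every dimension. This is a Brascamp–Lieb inequality in the convex order, and it needs no uniform lower bound on the Hessian. For even losses the component means may be arbitrary. We also show that, for any given norm, the Hessian at one particle bounds the mean posterior error up to a factor $3\sqrt2$ with probability at least one half.

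## 1 Introduction

It is hard to know whether the uncertainty reported by a high-dimensional filter can be trusted, for two reasons:

- *Curvature is local.* A filter evaluates the Hessian of the log-posterior only at its particles. The size and principal directions of that matrix may change arbitrarily from one particle to the next.
- *Errors are not always measured quadratically.* One may care about the largest error over a network of sensors, or about the excess of an error over a safety margin. A correct covariance matrix controls neither quantity sharply.

The stochastic particle flow Gaussian sum filter (SPF-GS) of De Melo, Maskell, Fasiolo & Daum [1] brings both issues into view. Its particles follow a Langevin diffusion whose diffusion matrix $D(x)$ is the inverse Hessian of the negative log-posterior. Each particle carries a Gaussian whose covariance relaxes towards $D(x)$, and the output is the equally weighted sum of these Gaussians. Related mixtures serve as importance densities [2, 3], where weights correct their errors. In the SPF-GS the mixture itself is the answer. Its credibility is assessed in [1] by simulation, with a quadratic statistic.

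Two classical results suggest that such a mixture might be conservative. Brascamp & Lieb [4] showed that the covariance of a log-concave density is at most the posterior average of $D$. This uses the variable curvature, but it concerns quadratic losses. Hargé [5] treated all convex losses: if $D(x)\preceq\Sigma$ everywhere, then the centred density is dominated by $\mathcal N(0,\Sigma)$. This uses only the worst curvature, however improbable the place where it occurs.

Later comparisons also use a single Gaussian. Van Handel [6] proved convex domination for subgaussian vectors, and an explicit constant is given in [7]. No such statement can hold for a posterior with exponential tails. For norms, the bound of Eldan & Lehec [8], combined with that of Letwin [9], compares any log-concave vector in $\mathbb R^n$ with the Gaussian of equal covariance. It loses a factor of order $\sqrt{\log n}$, which cannot be removed. Brazitikos [10] reviews these results and extends them to sums of independent vectors.

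In this article we take the mixture itself as the object of comparison. We ask whether one inflation factor makes it conservative for every convex loss, in every dimension, for every log-concave posterior with positive definite Hessian. With exact particles and a common centre the answer is yes, and the smallest such factor is $\pi^2/8$. To our knowledge, the inequality was not previously known with any dimension-free constant.

Our proof uses the moment map of Cordero-Erausquin & Klartag [11] and the associated diffusion, studied by Klartag [12] and Kolesnikov [13]. The derivative of this map is a Stein kernel, as Fathi [14] observed, and it underlies recent proofs of the thin-shell and Kannan–Lovász–Simonovits inequalities [15, 16]. We borrow from Klartag & Kolesnikov [17] the idea of regarding this derivative as a point in the symmetric space of positive definite matrices. Our use of duality along a semigroup is in the spirit of the Maurey–Pisier inequality [18] and of Ivanisvili, van Handel & Volberg [19]. The new steps are (i) a differential inequality that compares the Stein kernel with $D$ in every Gaussian norm and weighted trace norm, (ii) a coupling that converts trace norms into correlations with the mixture, and (iii) time weights under which the constant is exact.

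The article is organized as follows. Section 2 describes the mixture, and Section 3 states the main results. Section 4 applies them to Gaussian sum filters, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Gaussian Sums of Local Solutions

We write $p$ for the posterior and reserve $\pi$ for the number. Throughout, we assume the following.

**(H)** The set $\mathcal X\subseteq\mathbb R^n$ is open and convex, and $p=e^{-\Phi}$ is a probability density on $\mathcal X$, with $\Phi\in C^2(\mathcal X)$ and $\nabla^2\Phi(x)\succ0$ for all $x\in\mathcal X$.

Let $X\sim p$, let $\bar x=\mathbb EX$, and let $G$ be an independent standard Gaussian vector. The flow of [1] is

$$dx=-\tfrac12D(x)\nabla\Phi(x)\,d\lambda+D(x)^{1/2}dw_\lambda,\qquad D(x)=[\nabla^2\Phi(x)]^{-1}.\tag{2.1}$$

Freeze $D$ at a particle $x$ and linearize $\nabla\Phi$ there, using the exact Hessian. The moments of the resulting local Gaussian solution satisfy

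$$\dot\mu=-\tfrac12\big(\mu-m(x)\big),\qquad \dot\Sigma=D(x)-\Sigma,\qquad m(x)=x-D(x)\nabla\Phi(x).\tag{2.2}$$

The stationary local solution is therefore $\mathcal N(m(x),D(x))$. After centring these solutions, multiplying their covariances by $\kappa$ and averaging over $x\sim p$, we obtain the law of $\sqrt\kappa\,D(X)^{1/2}G$.

A *convex loss* is a convex function $\varphi:\mathbb R^n\to\mathbb R$. We call the factor $\kappa>0$ *conservative* for $\varphi$ if

$$\mathbb E\,\varphi(X-\bar x)\le\mathbb E\,\varphi\big(\sqrt\kappa\,D(X)^{1/2}G\big).\tag{2.3}$$

On the right we integrate first over $G$. The inner integral is at least $\varphi(0)$, so both sides are defined in $(-\infty,\infty]$.

## 3 Covariance Inflation in the Convex Order

This section gives the optimal inflation factor and a bound that uses a single particle.

### 3.1 The Inflation Factor

**Theorem 1.** *Assume (H). For every convex loss $\varphi$,*

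$$\mathbb E\,\varphi(X-\bar x)\le\mathbb E\,\varphi\Big(\frac{\pi}{\sqrt8}\,[\nabla^2\Phi(X)]^{-1/2}G\Big).\tag{3.1}$$

**Theorem 2.** *For every $n\ge1$ and $0<\kappa<\pi^2/8$, there are a density on $\mathbb R^n$ satisfying (H) and an even convex loss for which (2.3) fails. The Hessian may be taken bounded above and below by positive multiples of the identity.*

The factor $1$ suffices when the loss is quadratic [4], and also when $D$ is replaced by a constant upper bound [5]. Thus $\pi^2/8$ is the exact price of lifting both restrictions together.

The proof of Theorem 1 uses an auxiliary diffusion with invariant density $p$ and a linear drift. Its diffusion matrix is controlled by time averages of $D$ along its paths. Rotating its driving noise then produces couplings in which the mixture is strongly correlated with $\nabla\varphi(X-\bar x)$.

### 3.2 The Information in One Particle

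The right-hand side of (3.1) might be large only because of rare particles, which a filter would never see. For norms, a typical particle is already enough.

**Theorem 3.** *Assume (H). Let $\|\cdot\|$ be a norm on $\mathbb R^n$, and put $b(x)=\mathbb E\|D(x)^{1/2}G\|$. Then the set of $x$ for which*

$$\mathbb E\|X-\bar x\|\le3\sqrt2\;b(x)\tag{3.2}$$

*has posterior probability at least $1/2$.*

We do not claim that $3\sqrt2$ is optimal.

**Remark 4.** The variance inequality of [4] and the Maurey–Pisier inequality both apply to nonlinear functions of the state. Theorem 1 has no such extension, whatever the constant. On $\mathbb R$, take an even potential with $\Phi''(x)=1+\varepsilon^{-1}\chi(x/\varepsilon)$, where $\chi\ge0$ is even, continuous, compactly supported and equal to $1$ on $[-1,1]$. Let $f(x)=\max(-1,\min(1,x/\varepsilon))$. As $\varepsilon\to0$, we have $\mathbb E|f(X)-\mathbb Ef(X)|\to1$, whereas $\mathbb E|f'(X)D(X)^{1/2}G|=O(\sqrt\varepsilon)$.

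## 4 Inflation in a Gaussian Sum Filter

In this section we restore the component means and keep the number of particles finite.

### 4.1 The Reported Risk

Let $x^{(1)},\dots,x^{(N)}$ each have law $p$. Let the means $\mu^{(i)}$, the covariances $\Sigma^{(i)}$ and a point estimate $\hat x$ be arbitrary random quantities, subject only to

$$\Sigma^{(i)}\succeq\eta\,D(x^{(i)}),\qquad i=1,\dots,N,\tag{4.1}$$

for a constant $\eta>0$. We compare the risk reported by the inflated sum with the risk of the posterior mean:

$$\hat R_\varphi=\frac1N\sum_{i=1}^N\int\varphi(x-\hat x)\,\mathcal N(x;\mu^{(i)},\kappa\Sigma^{(i)})\,dx,\qquad R_\varphi=\mathbb E\,\varphi(X-\bar x).$$

This is a comparison of spreads. It does not account for the difference between $\hat x$ and $\bar x$.

**Corollary 5.** *Assume (H) and (4.1).*

*(a) If $\kappa\eta\ge\pi^2/8$, then $\mathbb E\hat R_\varphi\ge R_\varphi$ for every even convex loss. If all the $\mu^{(i)}$ equal $\hat x$, the loss need not be even.*

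*(b) If the particles are independent and $\varphi$ is a fixed norm, then*

$$\mathbb P\Big(R_\varphi\le3\sqrt2\max_ib(x^{(i)})\Big)\ge1-2^{-N},\qquad\mathbb P\Big(\hat R_\varphi\ge\frac{\sqrt{\kappa\eta}}{12\sqrt2}R_\varphi\Big)\ge1-e^{-N/8}.$$

The number of particles required in (b) does not depend on the dimension.

### 4.2 The Choice of Inflation for the SPF-GS

Integrating (2.2) exactly over a step of length $\Delta\lambda$ gives

$$\Sigma_l=e^{-\Delta\lambda}\Sigma_{l-1}+(1-e^{-\Delta\lambda})D(x_{l-1}).$$

After $L$ steps, (4.1) therefore holds at the particle $x_{L-1}$ with $\eta=1-e^{-\Delta\lambda}$. An Euler update with $\Delta\lambda\le1$ gives $\eta=\Delta\lambda$. At $\Delta\lambda=1$, the inflations sufficient for Corollary 5(a) are about $1.95$ and $1.23$, respectively.

Two conditions are needed here. First, $x_{L-1}$ must have law $p$, as it does for a Metropolis-adjusted chain in equilibrium with target $p$. Second, the last covariance update must be made even if the last proposal is rejected, which is a small change to Algorithm 1 of [1].

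## 5 Examples

In this section we give three univariate examples that show the limits of the results, followed by a high-dimensional application.

### 5.1 Toy Examples

#### 5.1.1 A Bearing

The worst case is a familiar one. Consider the von Mises posterior $p(x)\propto e^{M\cos x}$ for a bearing $|x|<\pi/2$, with $M$ large. On the exponential scale, a particle at $x$ contributes

$$\exp\Big\{-M(1-\cos x)-\frac{r^2}{2\kappa}M\cos x\Big\}$$

to the probability that the centred mixture exceeds $r$. At $r=\sqrt{2\kappa}$ this equals $e^{-M}$ for every particle. The posterior tail at $r$ is $e^{-M(1-\cos r)}$, which is larger whenever $r<\pi/2$, that is, whenever $\kappa<\pi^2/8$. The proof of Theorem 2 makes this calculation rigorous.

#### 5.1.2 A Nearly Gaussian Posterior

The scatter of the component means does not remove the need for inflation. Let $\Phi(x)=x^2/2-\varepsilon\cos x$ up to a constant, and let $Y=m(X)+D(X)^{1/2}G$. Both $X$ and $Y$ are symmetric, and $m(x)=O(\varepsilon(1+|x|))$. Since $\mathbb E\cos G=e^{-1/2}$ and $\mathbb E[G^4\cos G]=-2e^{-1/2}$,

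$$\mathbb EX^4=3-5e^{-1/2}\varepsilon+O(\varepsilon^2),\qquad\mathbb EY^4=3-6e^{-1/2}\varepsilon+O(\varepsilon^2).$$

For small $\varepsilon>0$, the uninflated sum of stationary local solutions understates the fourth moment.

#### 5.1.3 Unadjusted Particles

The assumption on the law of the particles cannot be dropped. Equation (2.1) omits a divergence term, and this is known to change the invariant law [20, 21]. On $\mathbb R$, setting the probability current to zero gives an invariant density proportional to $\Phi''e^{-\Phi}$.

Take $\Phi(x)=e^x-\alpha x$ up to a constant, and let $\alpha\downarrow0$. The maximum of $p$ is $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\to0$, so $\mathbb E|X-\bar x|\to\infty$. For a stationary unadjusted particle $x$, however, $e^x$ has a Gamma law of shape $\alpha+1$. Hence $D(x)^{1/2}=e^{-x/2}$ and $m(x)=x-1+\alpha e^{-x}$ stay bounded in $L^1$. No fixed inflation makes this sum of stationary local solutions conservative for the absolute error.

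### 5.2 Large Spatial Sensor Networks

In the network model of [1], sensor $j$ reports a Poisson count with mean $m_1e^{m_2x_j}$, where $m_1,m_2>0$. Take a Gaussian prior with covariance $P$. Then

$$D(x)=\big[P^{-1}+m_1m_2^2\operatorname{diag}(e^{m_2x_1},\dots,e^{m_2x_n})\big]^{-1}.$$

The least constant upper bound on $D$ is $P$. Hargé's inequality therefore returns the spread of the prior, whatever counts are observed. Theorem 1 and the usual bound on Gaussian maxima give instead

$$\mathbb E\max_j|X_j-\bar x_j|\le\frac\pi2\sqrt{\log(2n)}\;\mathbb E\max_jD_{jj}(X)^{1/2}\le\frac{\pi\sqrt{\log(2n)}}{2m_2}\;\mathbb E\max_j\big(m_1e^{m_2X_j}\big)^{-1/2}.$$

This bound improves as the posterior intensities grow, and it can be estimated from the particles.

## 6 Conclusions and Future Work

Under (H), with exact particles and a common centre, multiplying the local inverse Hessians by $\pi^2/8$ makes their Gaussian mixture conservative for all convex losses. No smaller universal factor does so. For even losses the guarantee survives any choice of component means.

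Several questions remain. For the particular means $m(x)$ and even losses, we know only that the optimal factor lies in $(1,\pi^2/8]$. The factor in Section 4.2 grows as $\Delta\lambda\to0$, and we do not know whether it must. Our results also concern a single posterior, and do not cover errors that accumulate through approximate priors over many filtering cycles.

## Appendix A. Proofs

### A.1 The Auxiliary Flow

#### General Assumptions

For the proofs of Theorems 1 and 3 we first assume that $\mathcal X$ is bounded, that $\bar x=0$, and that $\Phi$ is smooth with $\nabla^2\Phi\succ0$ on a neighbourhood of $\overline{\mathcal X}$. We also assume that $\varphi$ is Lipschitz. Appendix B removes these restrictions. Write $H=\nabla^2\Phi=D^{-1}$.

We use the following published facts. Subscripts denote partial derivatives, $(\psi^{ij})=(\nabla^2\psi)^{-1}$, and repeated indices are summed.

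**(F1)** ([11]; [12, Section 1 and Theorem 1.1].) There is a smooth convex function $\psi:\mathbb R^n\to\mathbb R$ whose gradient is a diffeomorphism onto $\mathcal X$ and pushes $e^{-\psi(z)}dz$ forward to $p$. Its Hessian is bounded and positive definite, and

$$\log\det\nabla^2\psi=\Phi(\nabla\psi)-\psi.\tag{A.1}$$

**(F2)** ([12, Proposition 4.1, Remark 4.2 and Lemma 4.3].) The operator

$$\mathcal Lu=\psi^{ij}u_{ij}-\Phi_j(\nabla\psi)u_j$$

is the Laplacian of the weighted manifold $(\mathbb R^n,\nabla^2\psi,e^{-\psi}dz)$, and its diffusion does not explode. As on any weighted manifold [22, Chapter 7], the semigroup $P_t$ is symmetric. For bounded Borel $f$, the function $P_tf$ is jointly smooth for $t>0$ and satisfies $\partial_tP_tf=\mathcal LP_tf$.

**(F3)** ([4], applied to $e^{-\psi}$; see [12, Section 6].) With $\Gamma(u)=\psi^{ij}u_iu_j$, every bounded smooth $u$ satisfies $\operatorname{Var}u\le\mathbb E\,\Gamma(u)$ under $e^{-\psi}dz$.

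We identify $z$ with $x=\nabla\psi(z)$ and put $A(x)=\nabla^2\psi(z)$. The next lemma is known [12, 13, 15]; we include the computation.

**Lemma 6.** *We have $\mathcal Lx=-x$. Moreover, with the symmetric matrices $U_m=\sum_i(A^{-1/2})_{mi}\,\partial A/\partial z_i$,*

$$\mathcal LA=\sum_mU_mA^{-1}U_m+AHA-A.\tag{A.2}$$

*Proof.* Differentiating (A.1) in $z_k$ gives $\psi^{ij}\psi_{ijk}=\Phi_j\psi_{jk}-\psi_k$, which is $\mathcal L\psi_k=-\psi_k$. Differentiating again in $z_l$ gives

$$\mathcal L\psi_{kl}=\psi^{ia}\psi^{jb}\psi_{ijk}\psi_{abl}+(AHA)_{kl}-A_{kl}.$$

By the symmetry of third derivatives, the first term on the right equals $\psi^{ia}(\partial_iA\,A^{-1}\partial_aA)_{kl}=\sum_m(U_mA^{-1}U_m)_{kl}$. ∎

By the chain rule, $\mathcal Lu=\operatorname{tr}(A\nabla_x^2u)-x\cdot\nabla_xu$. In the variable $x$, the diffusion is therefore

$$dX_t=-X_t\,dt+\sqrt2\,A(X_t)^{1/2}dW_t.\tag{A.3}$$

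It stays in $\mathcal X$ and is reversible with respect to $p$. Unless stated otherwise, $X_0\sim p$.

Call a smooth function $\Psi$ on the positive definite matrices a *gauge* if $\Psi(S)=\nu(S^{1/2})$, where $\nu$ is a norm on $n\times n$ matrices with $\nu(BO)=\nu(B)$ for all orthogonal $O$. Polar decomposition then gives $\Psi(BB^T)=\nu(B)$ for invertible $B$. We need two examples:

$$\Psi(S)=\mathbb E\|S^{1/2}G\|,\qquad\Psi_Q(S)=\|Q^TS^{1/2}\|_1=\operatorname{tr}\big[(Q^TSQ)^{1/2}\big].$$

Here $\|\cdot\|_1$ is the trace norm. The first function is smooth because it is an integral against $\mathcal N(0,S)$. The second is defined for every square matrix $Q$, and it is a gauge when $Q$ is invertible.

**Lemma 7.** *Let $\Psi$ be a gauge, and put $a=\Psi(A)$ and $b=\Psi(D)$. Then*

$$\mathcal L\log a\ge\frac12\Big(\frac{a^2}{b^2}-1\Big).\tag{A.4}$$

*Consequently, for every $c\ge0$,*

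$$\mathcal La\ge\tfrac12(3c^2-1)\,a-c^3b.\tag{A.5}$$

*Proof.* We first establish three properties of $F=\log\Psi$.

*Homogeneity.* Since $F(rS)=F(S)+\frac12\log r$, we have $\operatorname{tr}(S\nabla F(S))=\frac12$.

*Monotonicity.* If $S\preceq S'$, then $S^{1/2}=S'^{1/2}K$ for a contraction $K$. A contraction is a convex combination of orthogonal matrices, so $\Psi(S)\le\Psi(S')$. Hence $\nabla F\succeq0$.

*Convexity along geodesics.* Let $V=O\operatorname{diag}(v_i)O^T$ be symmetric, with $O$ orthogonal, and let

$$f(t)=\Psi(S^{1/2}e^{tV}S^{1/2})=\nu\big(S^{1/2}O\operatorname{diag}(e^{tv_i/2})\big).$$

The norm $\xi\mapsto\nu(S^{1/2}O\operatorname{diag}\xi)$ is invariant under sign changes, so it is nondecreasing in each coordinate on the positive orthant. Thus $e^{\gamma t}f(t)$ is convex for every real $\gamma$. This says that $f''+2\gamma f'+\gamma^2f\ge0$ for all $\gamma$. Hence $ff''\ge f'^2$, and $\log f$ is convex. Its second derivative at $0$, with $U=S^{1/2}VS^{1/2}$, gives

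$$d^2F_S(U,U)+\operatorname{tr}\big(\nabla F(S)\,US^{-1}U\big)\ge0\quad\text{for every symmetric }U.\tag{A.6}$$

Now the chain rule, (A.2) and (A.6) yield

$$\mathcal L\log a=\operatorname{tr}\big(\nabla F(A)\,\mathcal LA\big)+\sum_md^2F_A(U_m,U_m)\ge\operatorname{tr}\big(\nabla F(A)\,AHA\big)-\tfrac12.$$

Put $\rho=2A^{1/2}\nabla F(A)A^{1/2}$, which is positive semidefinite with trace one. Put $V=\log(A^{-1/2}DA^{-1/2})$, so that the last trace equals $\frac12\operatorname{tr}(\rho e^{-V})$. The curve $A^{1/2}e^{tV}A^{1/2}$ joins $A$ to $D$, and convexity along it gives $\log(b/a)\ge\frac12\operatorname{tr}(\rho V)$. By Jensen's inequality in an eigenbasis of $V$,

$$\operatorname{tr}(\rho e^{-V})\ge e^{-\operatorname{tr}(\rho V)}\ge a^2/b^2.$$

This proves (A.4).

Finally, $\mathcal La\ge a\,\mathcal L\log a\ge\frac12(a^3/b^2-a)$. The arithmetic–geometric mean inequality gives $a^3/b^2+2c^3b\ge3c^2a$, and (A.5) follows. ∎

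### A.2 Coupling the Posterior with a Mixture

Let $g$ be a Borel selection of subgradients of $\varphi$. It is bounded, because $\varphi$ is Lipschitz. Put

$$\Theta=\mathbb E\langle g(X),X\rangle.$$

For $S\in\{A,D\}$, let $\mathcal C(S)$ be the supremum of $\mathbb E\langle g(X),S(X')^{1/2}G\rangle$ over all joint laws in which $X\sim p$ and $(X',G)\sim p\otimes\mathcal N(0,I)$. It is finite, since $g$ and $S$ are bounded. Take expectations in $\varphi(y)\ge\varphi(x)+\langle g(x),y-x\rangle$, and then the supremum over joint laws. For every $C>0$ this gives

$$\mathbb E\,\varphi\big(C\,S(X)^{1/2}G\big)-\mathbb E\,\varphi(X)\ge C\,\mathcal C(S)-\Theta.\tag{A.7}$$

It therefore suffices to bound $\Theta$ by a multiple of $\mathcal C(S)$.

For $s>0$, define $Q_s(x)=\nabla_xP_sg(x)\,A(x)^{1/2}$, where $\nabla_xP_sg$ is the Jacobian matrix. For $0<s<t$, define

$$J_S(s,t)=\mathbb E\,\Psi_{Q_s(X_0)}\big(S(X_{t-s})\big).$$

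**Lemma 8.** *For every $t>0$,*

$$g(X_t)=P_tg(X_0)+\sqrt2\int_0^tQ_{t-r}(X_r)\,dW_r,\tag{A.8}$$

*with a square-integrable integrand. For almost every $s>0$,*

$$e^{-s}\Theta\le\mathbb E\,\Psi_{Q_s(X)}\big(A(X)\big).\tag{A.9}$$

*Proof.* For $r<t$, the process $P_{t-r}g(X_r)=\mathbb E[g(X_t)\mid\mathcal F_r]$ is a bounded martingale. By Itô's formula, its differential is $\sqrt2\,Q_{t-r}(X_r)dW_r$. The paths are continuous, so $X_t$ is measurable with respect to $\sigma(\bigcup_{r<t}\mathcal F_r)$. The martingale therefore converges to $g(X_t)$ in $L^2$ as $r\uparrow t$. This proves (A.8).

From (A.3),

$$X_t=e^{-t}X_0+\sqrt2\int_0^te^{-(t-r)}A(X_r)^{1/2}dW_r.$$

In particular $P_tx=e^{-t}x$, and the symmetry of $P_t$ gives $\mathbb E\langle X_0,P_tg(X_0)\rangle=e^{-t}\Theta$. Put $q(s)=\mathbb E\operatorname{tr}(Q_s(X)^TA(X)^{1/2})$. Pairing the last display with (A.8) and using the Itô isometry, we find

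$$\Theta=e^{-2t}\Theta+2\int_0^te^{-s}q(s)\,ds\qquad\text{for all }t>0.$$

Thus $q(s)=e^{-s}\Theta$ for almost every $s$. A trace is at most the trace norm, which gives (A.9). ∎

**Lemma 9.** *Let $t>0$, and let $\beta$ be positive and continuous on $[0,t]$. Put $\sigma=(\int_0^t\beta(s)^2ds)^{1/2}$. Then, for $S\in\{A,D\}$,*

$$\int_0^t\beta(s)J_S(s,t)\,ds\le\frac{\sigma}{\sqrt2}\,\mathcal C(S).\tag{A.10}$$

*Proof.* For $0\le r<t$, put $B_r=S(X_0)^{1/2}Q_{t-r}(X_r)$. A Borel choice of polar decomposition gives a predictable process of orthogonal matrices $O_r$ with $\operatorname{tr}(B_rO_r^T)=\|B_r\|_1$. By Lévy's characterization, $\int O_r\,dW_r$ is an $(\mathcal F_r)$-Brownian motion. Hence

$$G=\frac1\sigma\int_0^t\beta(t-r)\,O_r\,dW_r$$

is standard Gaussian and independent of $X_0$. The triple $(X_t,X_0,G)$ is therefore admissible in the definition of $\mathcal C(S)$. By (A.8) and the Itô isometry,

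$$\mathcal C(S)\ge\mathbb E\big\langle S(X_0)^{1/2}g(X_t),G\big\rangle=\frac{\sqrt2}{\sigma}\int_0^t\beta(s)\,\mathbb E\|B_{t-s}\|_1\,ds.$$

Now $\|B_{t-s}\|_1=\Psi_{Q_s(X_{t-s})}(S(X_0))$. By reversibility, $(X_0,X_{t-s})$ and $(X_{t-s},X_0)$ have the same law. So $\mathbb E\|B_{t-s}\|_1=J_S(s,t)$. ∎

### A.3 The Optimal Inflation

#### Proof of Theorem 1

The following weights are suggested by the example in Section 5.1.1. For $t\ge0$, let $\theta=\theta(t)=\frac\pi2e^{-t}$, and put

$$c=\sqrt{\theta\cot\theta},\qquad w=\theta^{-1/2}\sin^{3/2}\theta,\qquad k=c^3w=\theta\cos^{3/2}\theta,\qquad\beta=\sqrt{\theta\sin\theta}.$$

Since $d\theta=-\theta\,dt$, we have $w'=-\frac12(3c^2-1)w$. Also $w(t)\to0$ as $t\to\infty$. The same substitution gives

$$\int_0^t\beta(s)^2ds=\cos\theta(t),\tag{A.11}$$

$$\int_0^\infty\beta(s)w(s)e^{-s}ds=\frac2\pi\int_0^{\pi/2}\sin^2\theta\,d\theta=\frac12,\tag{A.12}$$

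$$\int_0^\infty k(t)\sqrt{\cos\theta(t)}\,dt=\int_0^{\pi/2}\cos^2\theta\,d\theta=\frac\pi4.\tag{A.13}$$

Fix $s>0$, a point $x\in\mathcal X$ and an invertible matrix $Q$. Let $a=\Psi_Q(A)$ and $b=\Psi_Q(D)$, and start (A.3) at $x$. By Itô's formula and (A.5) with $c=c(t)$, the process

$$w(t)\,a(X_{t-s})+\int_s^tk(r)\,b(X_{r-s})\,dr,\qquad t\ge s,$$

is a local submartingale. It is bounded, so it is a submartingale. Letting $t\to\infty$ gives

$$w(s)\,\Psi_Q(A(x))\le\int_s^\infty k(t)\,\mathbb E_x\Psi_Q\big(D(X_{t-s})\big)\,dt.$$

Both sides are continuous in $Q$, so this holds for singular $Q$ as well.

Since it holds for every pair $(x,Q)$, we may take $Q=Q_s(x)$ and integrate against $p$. With (A.9), we obtain for almost every $s$

$$w(s)e^{-s}\Theta\le\int_s^\infty k(t)J_D(s,t)\,dt.$$

Multiply by $\beta(s)$ and integrate over $s$. Tonelli's theorem, Lemma 9 and (A.11)–(A.13) give

$$\frac\Theta2\le\int_0^\infty k(t)\int_0^t\beta(s)J_D(s,t)\,ds\,dt\le\frac{\mathcal C(D)}{\sqrt2}\cdot\frac\pi4.$$

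Thus $\Theta\le\frac{\pi}{\sqrt8}\,\mathcal C(D)$, and (3.1) follows from (A.7). ∎

#### Proof of Theorem 2

First let $n=1$. Put $r=\sqrt{2\kappa}$, and choose $\omega$ with $r<\omega<\pi/2$. Define $v$ on $\mathbb R$ by

$$v(0)=v'(0)=0,\qquad v''(x)=\cos\big(\min(|x|,\omega)\big).$$

Then $v=1-\cos x$ on $[-\omega,\omega]$. Outside that interval, $v$ increases with $|x|$ and $v''$ is constant. Hence $v+v''\ge1$ everywhere.

For $M\ge1$, let $p=e^{-Mv}/Z$ and $\varphi(x)=(|x|-r)_+$. Integrating only over $r\le|x|\le\omega$ gives

$$Z\,\mathbb E\varphi(X)\ge(\omega-r)^2e^{-M+M\cos\omega}.$$

For the other side we use $\mathbb E(\sigma|G|-r)_+\le\sigma e^{-r^2/(2\sigma^2)}$. Here $\sigma^2=\kappa/(Mv''(x))$, so $r^2/(2\sigma^2)=Mv''(x)$. Therefore

$$Z\,\mathbb E\varphi\big(\sqrt{\kappa D(X)}\,G\big)\le\sqrt{\frac\kappa{\cos\omega}}\int e^{-M(v+v'')}dx\le\sqrt{\frac\kappa{\cos\omega}}\;e^{-(M-1)}\int e^{-v}dx.$$

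The lower bound divided by the upper bound is a positive constant times $e^{M\cos\omega}$. Since $\bar x=0$, (2.3) fails for large $M$. For $n>1$, append independent standard Gaussian coordinates and keep the loss $(|x_1|-r)_+$. ∎

### A.4 Finitely Many Particles

**Lemma 10.** *Under the General Assumptions, $\mathbb E\varphi(X)\le\mathbb E\varphi(\sqrt2\,A(X)^{1/2}G)$.*

*Proof.* For invertible $Q$ and $a=\Psi_Q(A)$, (A.5) with $c=0$ shows that $e^{u/2}a(X_u)$ is a submartingale. Thus $a\le e^{u/2}P_ua$, and by continuity this holds for all $Q$. Taking $Q=Q_s(x)$ and using (A.9), we get $J_A(s,t)\ge e^{-(t-s)/2}e^{-s}\Theta$ for almost every $s<t$.

Apply Lemma 9 with $t=\log2$ and $\beta(s)=e^{-s/2}$, so that $\sigma^2=1/2$. The result is $\Theta/(2\sqrt2)\le\mathcal C(A)/2$. Now use (A.7) with $C=\sqrt2$. ∎

#### Proof of Theorem 3

Take $\Psi(S)=\mathbb E\|S^{1/2}G\|$, $a=\Psi(A)$ and $b=\Psi(D)$. Rescale the norm so that $\mathbb Ea(X)=1$. By Lemma 10, $\mathbb E\|X\|\le\sqrt2$. It therefore suffices to show that $\mathbb P(b(X)\le1/3)<1/2$.

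We combine a differential inequality with (F3), as Kolesnikov [13] did for the operator norm of a transport Hessian. By (A.4),

$$\mathcal L(a^2)=2a^2\mathcal L\log a+4\Gamma(a)\ge h-a^2,\qquad h=\frac{a^4}{b^2}+4\Gamma(a)\ge0.$$

Let $\tau_j\uparrow\infty$ be the exit times of an exhaustion of $\mathcal X$ by relatively compact open sets. Itô's formula and stationarity give

$$\mathbb E\int_0^{1\wedge\tau_j}h(X_t)\,dt\le\mathbb E\big[a^2(X_{1\wedge\tau_j})-a^2(X_0)\big]+\mathbb Ea^2.$$

Since $a$ is bounded, letting $j\to\infty$ yields $\mathbb Eh\le\mathbb Ea^2=1+\operatorname{Var}a$. By (F3),

$$\mathbb E[a^4/b^2]+3\operatorname{Var}a\le1.\tag{A.14}$$

Suppose that the event $\{b\le1/3\}$ has probability $\delta\ge1/2$, and let $\alpha$ be the conditional mean of $a$ on it. Jensen's inequality gives $\mathbb E[a^4/b^2]\ge\frac92\alpha^4$. If $\delta<1$, conditioning on the event and its complement gives

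$$\operatorname{Var}a\ge\frac{\delta}{1-\delta}(1-\alpha)^2\ge(1-\alpha)^2.$$

If $\delta=1$, then $\alpha=1$, so $\operatorname{Var}a\ge(1-\alpha)^2$ again. Using $\alpha^4\ge\frac12\alpha^2-\frac1{16}$, we see that the left-hand side of (A.14) is at least

$$\frac94\alpha^2+3(1-\alpha)^2-\frac9{32}\ge\frac97-\frac9{32}=\frac{225}{224}>1.$$

This is a contradiction. ∎

#### Proof of Corollary 5

For convex $\varphi$, the quantity $\mathbb E\varphi(\mu+\Sigma^{1/2}G)$ is nondecreasing in $\Sigma$: add an independent centred Gaussian and use Jensen's inequality. If $\varphi$ is even, this quantity is an even convex function of $\mu$, so it is smallest at $\mu=0$. In all the cases considered, therefore,

$$\hat R_\varphi\ge\frac1N\sum_{i=1}^N\mathbb E_G\,\varphi\big(\sqrt{\kappa\eta}\,D(x^{(i)})^{1/2}G\big).$$

Part (a) follows from Theorem 1.

For (b), each particle satisfies (3.2) independently with probability at least $1/2$. At least one does so with probability at least $1-2^{-N}$. By Hoeffding's inequality, at least $N/4$ do so with probability at least $1-e^{-N/8}$. Each of these contributes at least $\sqrt{\kappa\eta}\,R_\varphi/(3\sqrt2)$ to the sum. ∎

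## Appendix B. Removal of the Regularity Assumptions

Assume only (H). Subtracting from $\varphi$ a supporting affine function at the origin lowers both sides of (3.1) by $\varphi(0)$. We may thus take $\varphi\ge0$. The Lipschitz convex functions $\inf_y\{\varphi(y)+j|x-y|\}$ increase to $\varphi$. By monotone convergence, it suffices to treat nonnegative Lipschitz losses.

Choose bounded open convex sets $\mathcal X_j\uparrow\mathcal X$ with $\overline{\mathcal X_j}\subset\mathcal X$, and let $p_j$ be $p$ conditioned on $\mathcal X_j$. Mollifications of $\Phi$ converge to $\Phi$ in $C^2(\overline{\mathcal X_j})$. After normalization and translation, the corresponding densities on $\mathcal X_j$ satisfy the General Assumptions. Their means converge, and their densities and inverse Hessians converge uniformly. Hence (3.1) holds for $p_j$.

Now let $j\to\infty$. The left-hand side converges, because $\varphi$ is Lipschitz and a log-concave density has a finite first moment. The right-hand side equals

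$$\frac1{\mathbb P(X\in\mathcal X_j)}\int_{\mathcal X_j}\mathbb E\,\varphi\Big(\frac\pi{\sqrt8}D(x)^{1/2}G\Big)\,p(x)\,dx,$$

which converges to the right-hand side of (3.1) by monotone convergence. This completes the proof of Theorem 1.

In each of the two limits, the densities and the functions $b$ converge pointwise, and the numbers $R=\mathbb E\|X-\bar x\|$ converge. Fatou's lemma therefore preserves the bound $\mathbb P(3\sqrt2\,b(X)<R)\le1/2$. This completes the proof of Theorem 3.
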